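# Phase locking at repelling discontinuities of hybrid nonlinear oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

The phase sensitivity function of a hybrid limit cycle generally jumps at a switching event. Under short periodic pulses, the reduced phase equation is attracted to a jump of one sign and repelled from a jump of the other sign. We ask whether the oscillator itself can lock at a repelling jump. We consider pulses of fixed direction, with area of order $\epsilon\to0$ and duration $O(\epsilon)$, that do not push the state toward the switching surface. Locking is required for a set of rescaled initial states and detunings of positive measure. We prove that some train of such pulses, with shapes allowed to vary from pulse to pulse, produces locking if and only if a transient phase response curve jumps in the direction opposite to the asymptotic one. Pulses of duration $o(\epsilon)$ never produce such locking in dimensions one and two, but do so for an open set of oscillators in every higher dimension. It can be induced in any oscillator with such a jump by adding one damped mode that leaves the cycle and its phase sensitivity function unchanged.

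## I. INTRODUCTION

Spiking neurons, impacting machines and walking robots combine smooth motion with abrupt events, and their rhythms are modeled as limit cycles of hybrid dynamical systems [1,2]. The response of a rhythm to weak input is usually studied by phase reduction [3]. For a smooth oscillator, the reduction determines both the nondegenerate phase-locked states and their stability.

Shirasaka, Kurebayashi and Nakao [1] developed the reduction for general hybrid limit cycles; see also Refs. [4,5]. The phase obeys $\dot\theta=1+\epsilon Z(\theta)\cdot p(t)$, where the phase sensitivity function $Z$ can jump at each switch. When $p$ consists of short pulses, the averaged equation inherits these jumps. An attracting jump gives the ultrafast entrainment reported in Ref. [1]. A repelling jump also carries a stationary solution in the sense of Filippov [6]. Solutions of this kind are called parasite solutions in Ref. [1] and are discarded. That work does not treat impulses that coincide with a switch.

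Recently, the theory has been extended to amplitude variables and networks [7,8] and applied to coupled Izhikevich neurons [9]. Saldi and Morin [10] explained in-phase motion of electrically repelling hybrid oscillators by showing that their first-order timing response is attracting. In one-dimensional pulse-coupled models, a destabilizing jump has been used to exclude attractors [11]. To our knowledge, it has not been asked whether a jump that repels in the phase equation must also repel in the oscillator.

In this study, we show that it need not, however small the area of the pulses. Near the jump, an amplitude deviation of order $\epsilon$ decides whether a pulse arrives before or after the switch. The amplitude variables therefore act on the phase at leading order. For pulses that do not push toward the switching surface, we obtain an exact criterion for when this feedback can hold the phase. We also find the least dimension in which impulses can do so.

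This paper is organized as follows. Section II introduces the forced oscillator. Section III gives a reduced map valid near the jump and states the results. Section IV treats two examples, and Sec. V is a summary. Appendices A–E contain the proofs.

## II. HYBRID LIMIT CYCLES UNDER SHORT PULSES

We use the setting of Ref. [1]. The continuous state $X\in\mathbb R^N$ follows $\dot X=F(I,X)$ until it reaches a switching surface. There the discrete state $I$ changes and a transition function is applied to $X$. All these functions are smooth and extend across the surfaces.

There is a periodic orbit of period $T$ with finitely many switches. It meets each surface transversally, and each transition lands away from the surfaces of the new discrete state. Its monodromy matrix has a simple eigenvalue $1$, and the other eigenvalues lie inside the unit circle.

Select one switch and give it phase $0$. Denote its surface by $L=0$ and its transition function by $\Phi$. Let $X^-$ and $X^+=\Phi(X^-)$ be the states on the cycle just before and after it, with velocities $F^\mp$. Normalize $\ell=\nabla L(X^-)$ by $\ell\cdot F^-=1$. The saltation matrix is

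$$C=D\Phi+(F^+-D\Phi\,F^-)\otimes\ell ,\qquad D\Phi=D\Phi(X^-).$$

Let $H$ be the derivative at $X^+$ of the time-$T$ evolution in which all switches except the selected one are performed. Then $M=HC$ is the monodromy matrix. The limits $Z^\pm=Z(\pm0)$ satisfy the adjoint relations [1]

$$Z^+=H^\dagger Z^-,\qquad Z^-=C^\dagger Z^+,\qquad Z^-\cdot F^-=1 .$$

Also $CF^-=F^+$ and $MF^-=F^-$.

We apply one pulse per cycle in a fixed direction $c$:

$$\dot X=F(I,X)+c\sum_{n\ge0}f_n\!\left(\frac{t-nT_{\rm ext}}{\epsilon}\right),\qquad T_{\rm ext}=T+\epsilon\Delta. \tag{1}$$

Each profile $f_n\ge0$ is bounded and piecewise smooth, has integral one, and vanishes outside $[-w,w]$. We write $W_n(\tau)=\int_{-\infty}^\tau f_n$. The input is weak in the usual sense for pulses: their area $\epsilon c$ is small, although their height need not be.

A train is *fixed* if the profiles do not depend on $\epsilon$. It is *impulsive* if they depend on $\epsilon$ with $w\to0$ as $\epsilon\to0$. In both cases they are independent of $\Delta$.

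We make two assumptions throughout:

$$(Z^+-Z^-)\cdot c=1,\qquad \kappa:=\ell\cdot c\le0 . \tag{2}$$

The first says that the jump is upward; its size is normalized by rescaling $c$ and $\epsilon$. The second says that the pulse does not push the approaching state toward the surface. The inputs in both examples of Ref. [1] have $\kappa=0$.

We measure the detuning by $\rho=-\Delta-Z^-\cdot c$. According to the phase equation, the $n$th pulse and the detuning change the phase difference $\psi$ by

$$\epsilon\left[\,1-W_n(-\psi/\epsilon)-\rho+O(|\psi|+\epsilon)\right].$$

For $0<\rho<1$, the leading term rises monotonically from $-\rho$ to $1-\rho$. Thus the phase equation predicts repulsion from $\psi=0$ for every choice of profiles.

To describe the actual motion, fix a small $t_0>0$. Continue the state at time $nT_{\rm ext}-t_0$ for a time $t_0$, without forcing or switching, and write the result as $X^-+\epsilon u_n$. The phase difference is $\epsilon Z^-\cdot u_n$ to leading order. We call a region $|u|\le R$, with $R$ independent of $\epsilon$, a *layer*. Put

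$$S_\epsilon(R)=\{(u_0,\rho):\ 0<\rho<1,\ |u_n|\le R\ \text{ for all } n\ge0\}.$$

A train **captures** the oscillator if, for some $R$, the Lebesgue outer measure of $S_\epsilon(R)$ does not tend to zero with $\epsilon$. Capture thus means permanent locking at the repelling jump over a frequency range of order $\epsilon$, the order of an ordinary Arnold tongue. A saddle does not count, nor does locking in a vanishing range of $\rho$.

## III. LOCKING AT A REPELLING JUMP

### A. Reduced map

Let $s_n\in[0,1]$ be the fraction of the $n$th pulse delivered after the switch. Define

$$b=H(c-Cc),\qquad P_n(y)=1-W_n(\tau_n(y)),$$

$$\tau_n(y)=\min\{\tau:\ y+\tau+\kappa W_n(\tau)\ge0\}.$$

The function $P_n$ is nondecreasing. It equals $0$ for $y<-w$ and $1$ for $y>w$. By Eq. (2), $Z^-\cdot b=1$.

**Lemma 1.** *Fix $R$, $w$ and a bounded range of $\Delta$. There are $K,\epsilon_0>0$, independent of the profiles, such that for $\epsilon<\epsilon_0$ and $|u_n|\le R$,*

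$$u_{n+1}=M(u_n+c)+\Delta F^-+s_nb+e_n,\qquad |e_n|\le K\epsilon, \tag{3}$$

$$P_n(y_n-K\epsilon)\le s_n\le P_n(y_n+K\epsilon),\qquad y_n=\ell\cdot u_n . \tag{4}$$

*Suppose also that $f_n$ is fixed, satisfies $1+\kappa f_n>0$, and is smooth near $\tau_n(y_n)$. Then $u_{n+1}$ is locally a smooth function of $(u_n,\Delta,\epsilon)$, including at $\epsilon=0$.*

The proof is in Appendix A.

To separate phase from amplitude, write $v_\perp=v-(Z^-\cdot v)F^-$. Let $\Lambda$ be the restriction of $M$ to the plane $Z^-\cdot v=0$; its spectral radius is less than one. Put

$$r_*=(\mathrm{Id}-\Lambda)^{-1}(Mc)_\perp,\qquad r=u_\perp-r_*,\qquad x=Z^-\cdot u+\ell\cdot r_* .$$

At $\epsilon=0$, Eqs. (3) and (4) become

$$x_{n+1}=x_n+s_n-\rho,\qquad r_{n+1}=\Lambda r_n+s_nb_\perp,\qquad s_n=P_n(x_n+\ell\cdot r_n). \tag{5}$$

At a discontinuity of $P_n$, any value between its one-sided limits is allowed. For an impulsive train, $P_n$ is the unit step.

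The term $\ell\cdot r_n$ is absent from the phase equation, yet it carries no small factor. At an attracting jump it cannot prevent locking: the first equation then reads $x_{n+1}=x_n-s_n+\rho$, and the boundedness of $r_n$ forces that of $x_n$. At a repelling jump it can change the outcome.

Equation (5) is a linear system with monotone or relay feedback. Such systems are familiar from neuron models [13] and control theory [14,16]. Here the loop contains an integrator with the destabilizing sign.

### B. An exact criterion

Define

$$g_j=\ell\cdot M^{j-1}b=1+\ell\cdot\Lambda^{j-1}b_\perp,\qquad j\ge1 . \tag{6}$$

These numbers are measurable. To first order, a kick $\epsilon c$ just after the switch advances the $j$th subsequent passage through that switch by $\epsilon\,\ell\cdot M^{j-1}Hc$. A kick just before it gives $\epsilon\,\ell\cdot M^jc$. Hence $g_j$ is the jump of the $j$th transient phase response curve, and it tends to the jump $1$ of $Z\cdot c$.

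Transient responses are known to affect locking by strong pulses [12]. At a jump they remain decisive as $\epsilon\to0$.

**Theorem 1.** *Under assumptions (2), some fixed train captures the oscillator if and only if $g_j<0$ for some $j$. More precisely:*

*(a) If all $g_j\ge0$, no fixed or impulsive train captures.*

*(b) If some $g_j<0$, then for each $\rho_0\in(0,1)$ there is a periodic train of rectangular pulses, using at most two widths, that captures. For all $\rho$ near $\rho_0$ and all small $\epsilon$, Eq. (1) has an asymptotically stable periodic orbit in a layer.*

In the construction for (b), both widths give the same fixed point of Eq. (5). It is unstable under either width alone and stable under their periodic combination.

Modulation of the pulses is not always needed. For $N=2$, let $\lambda$ be the nontrivial Floquet multiplier and write $g_j=1-\beta\lambda^{j-1}$.

**Theorem 2.** *Assume (2), $N=2$, $0<\lambda<1$ and*

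$$\beta>\frac{1+\lambda+\lambda^2}{3\lambda}. \tag{7}$$

*For each $\rho_0\in(0,1)$, some fixed train of identical smooth pulses captures. For all $\rho$ near $\rho_0$ and all small $\epsilon$, it produces an asymptotically stable orbit of period $3T_{\rm ext}$ in a layer.*

Theorem 1(a) is proved in Appendix B. Theorems 1(b) and 2 are proved in Appendix C.

### C. Impulses

The preceding constructions use the shape of the pulse. An impulsive train has no such freedom, and the dimension of the oscillator becomes important.

**Theorem 3.** *Under assumptions (2), no impulsive train captures if $N\le2$. The same holds in any dimension if $g_1\le g_2\le\cdots$.*

The proof is in Appendix B. The bound on the dimension is sharp. In fact, no condition on the cycle and its phase sensitivity function can exclude capture.

**Theorem 4.** *Take any $N$-dimensional oscillator satisfying (2), any $w>0$ and any $0<\eta<1/2$. One can add a linearly damped variable $z\in\mathbb C$, and a $z$ component of the pulse, with the following properties.*

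*(a) Without forcing, $z=0$ is invariant and carries the original oscillator. The cycle remains linearly stable, its phase sensitivity function is $(Z,0)$, and $\kappa$ is unchanged.*

*(b) There are a layer and, for each $\rho\in[\eta,1-\eta]$, a nonempty open set of initial values $u_0$, both independent of $\epsilon$. For all small $\epsilon$, orbits from this set remain in the layer under every train with profiles supported in $[-w,w]$. All fixed trains with such supports, and all impulsive trains, capture.*

*(c) Capture persists under sufficiently $C^1$-small smooth changes of the extended oscillator and small changes of the pulse direction.*

*In particular, in each dimension at least three there is a nonempty open set of oscillators and pulse directions for which every impulsive train captures.*

The construction, given in Appendix D, is explicit. The added mode turns by about a third of a revolution per cycle, so the pulses fall into three interleaved groups. One group stays on one side of the switch, while the other two straddle it. Through the added mode, a phase advance then *reduces* the average fraction of input delivered after the switch. This reverses the effect of the jump.

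The same construction applies to mutual synchronization (Appendix E).

**Corollary.** *Take two copies of the extended oscillator, and multiply the vector fields of the second by $1+\epsilon\gamma/T$, where $|\gamma|\le1-2\eta$. Whenever one copy makes the selected switch, let it send the other a pulse as in Eq. (1), with profile supported in $[0,w]$. For all small $\epsilon$, there is a nonempty open set of initial states for which corresponding switching times differ by $O(\epsilon)$ forever.*

For this pair, the phase equation predicts the change $\epsilon(\operatorname{sgn}\psi-\gamma)$ per cycle when $\epsilon w<|\psi|\ll1$, so it predicts that synchrony repels.

## IV. EXAMPLES

### A. Glued Stuart–Landau oscillator

Consider the first example of Ref. [1], with the parameters used there. For $A=X_1+iX_2$,

$$\dot A=[1+i(2\pi+1)]A-(1+i)\alpha_I^2|A|^2A,\qquad \alpha_1=1,\quad\alpha_2=2 .$$

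The switch $1\to2$ occurs on the negative real axis and halves $X_1$. The switch $2\to1$ occurs on the positive real axis and doubles it. The period is $1$.

Select the first switch. Then

$$X^-=(-1,0)^\dagger,\qquad F^-=(0,-2\pi)^\dagger,\qquad \ell=(0,-1/2\pi)^\dagger .$$

The two saltation matrices are $\tfrac12\mathrm{Id}$ and $2\,\mathrm{Id}$. Linearization in polar coordinates gives

$$M=\begin{pmatrix}\lambda&0\\ \lambda-1&1\end{pmatrix},\quad \lambda=e^{-2},\quad H=2M,\quad Z^-=\frac1{2\pi}\begin{pmatrix}1\\-1\end{pmatrix},\quad Z^+=2Z^- .$$

The directions satisfying (2) are $c=2\pi(1,p)^\dagger/(1-p)$ with $0\le p<1$. For these, $b=Mc$ and

$$g_j=1-\frac{e^{-2j}}{1-p}.$$

By Theorem 1, some fixed train captures exactly when

$$p>1-e^{-2}\approx0.865 .$$

By Theorem 2, identical pulses suffice when $p>1-3\lambda^2/(1+\lambda+\lambda^2)\approx0.952$. By Theorem 3, impulsive trains never capture. For forcing along the $X_1$ axis, the axis used in Ref. [1], no train captures at this jump.

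### B. Integrate-and-fire oscillator with a damped mode

Let $\dot X=2-X$, with reset from $1$ to $0$. Then $T=\ln2$, $Z^-=1$ and $Z^+=1/2$. The inhibitory pulse $c=-2$ satisfies (2), and $\rho=2-\Delta$. All $g_j$ equal $1$, so no train captures.

The extension of Theorem 4 is

$$\dot X=2-X,\qquad \dot z=\frac{-\delta+i\Omega}{\ln2}\,z,$$

$$(X,z)\mapsto(2X-2,\ mz)\quad\text{when}\quad X+\operatorname{Re}z=1,$$

where $m=(-15+8i)/17$ and $\Omega=-2\pi/3-4\delta-\arg m$.

Fix a sufficiently small $\delta>0$. Every impulsive train in the direction $(-2,-17i)$ captures this oscillator. No train in the direction $(-2,0)$ does, since again all $g_j=1$. These two inputs give exactly the same reduced phase equation.

## V. SUMMARY

A hybrid oscillator can lock at a repelling jump of its phase equation under pulses of arbitrarily small area. For pulses of duration $O(\epsilon)$ that do not push toward the switching surface, some train achieves this exactly when a transient phase response jumps in the opposite direction. Impulses need three dimensions. The phase sensitivity function alone cannot rule the effect out.

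The trapping sets constructed here have width of order $\epsilon$ in the original variables. We have not classified pulses with $\kappa>0$. For identical pulses in the plane, we have a necessary condition and a sufficient condition, but not the exact threshold between them.

## APPENDIX A: DERIVATION OF THE REDUCED MAP

Put $t=nT_{\rm ext}+\epsilon\tau$, drop the index $n$, and let $\tau_0=w+|\kappa|+|\ell|R+1$. By transversality, the unforced orbit meets the surface at $\tau=-y+O(\epsilon)$. Hence the selected switch does not occur before $-\tau_0$.

Write $X=X^-+\epsilon U$ and continue the forced motion over $|\tau|\le\tau_0$ without switching. Then

$$\frac{dU}{d\tau}=F(I,X^-+\epsilon U)+cf(\tau),\qquad U(-\tau_0)=u-\tau_0F^-+O(\epsilon).$$

Since $\int|f|=1$, the solution is bounded uniformly in the profile. Therefore, with uniform errors,

$$U=u+\tau F^-+W(\tau)c+O(\epsilon),\qquad L(X)/\epsilon=y+\tau+\kappa W(\tau)+O(\epsilon).$$

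The last expression is negative at $-\tau_0$ and positive at $\tau_0$. Its first zero $\tau_*$ satisfies $\tau(y+K\epsilon)\le\tau_*\le\tau(y-K\epsilon)$. Since $s=1-W(\tau_*)$, this proves Eq. (4).

At the switch, $\ell\cdot U=O(\epsilon)$, so $D\Phi\,U=CU+O(\epsilon)$. Afterward write $X=X^++\epsilon U^+$. No further switch occurs before $\tau_0$, and

$$\begin{aligned}U^+(\tau_0)&=C[u+\tau_*F^-+(1-s)c]+(\tau_0-\tau_*)F^++sc+O(\epsilon)\\&=C[u+(1-s)c]+sc+\tau_0F^++O(\epsilon).\end{aligned}$$

Flowing back without forcing to $\tau=0$ removes the term $\tau_0F^+$. The unforced evolution over the time $T+\epsilon\Delta$ then applies $H$ and adds $\Delta F^-$, up to $O(\epsilon)$. This proves Eq. (3). The sign of $\kappa$ has not been used.

The rescaled vector fields, initial value, switching function, transition function and final evolution all extend smoothly to $\epsilon=0$. Under the additional hypotheses, $y+\tau+\kappa W(\tau)$ is strictly increasing, and is smooth with positive derivative near its zero. The implicit function theorem gives the last assertion. ∎

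## APPENDIX B: ABSENCE OF CAPTURE

**Passage to the limit.** Let $S(R)$ be the set of $(u_0,\rho)$, with $0\le\rho\le1$, for which Eq. (5) has a solution with $|u_n|\le R$ for all $n$. The filled graph of a monotone function is closed, so a diagonal subsequence argument shows that $S(R)$ is compact.

The same argument and Lemma 1 show that any limit of points of $S_\epsilon(R)$, as $\epsilon\to0$, lies in $S(R)$. Every open neighborhood of $S(R)$ therefore contains $S_\epsilon(R)$ for small $\epsilon$. It suffices to prove that $S(R)$ has measure zero.

**Comparison of orbits.** Iterating Eq. (5) gives

$$y_n=x_0-n\rho+\ell\cdot\Lambda^nr_0+\sum_{j=1}^ng_js_{n-j}. \tag{B1}$$

Compare a solution with data $(x_0,r_0,\rho)$ and a primed solution with data $(x_0+h,r_0,\rho-h)$, where $h>0$. With $D_n=\sum_{i<n}(s_i'-s_i)$,

$$x'_n-x_n=(n+1)h+D_n,\qquad y'_n-y_n=(n+1)h+\sum_{j=1}^ng_j(s'_{n-j}-s_{n-j}). \tag{B2}$$

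If $D_n\ge0$ for all $n$, the two solutions cannot both be bounded. If this holds for all such pairs, $S(R)$ meets every line with direction $(1,0,-1)$ at most once. It then has measure zero by Fubini's theorem. The same conclusion follows if a null set of data is removed first.

**Proof of Theorem 1(a).** Suppose $s_i'\ge s_i$ for $i<n$. Since all $g_j\ge0$, Eq. (B2) gives $y_n'>y_n$. Hence

$$s_n'\ge P_n(y_n'-0)\ge P_n(y_n+0)\ge s_n .$$

By induction, all $D_n\ge0$. ∎

**Proof of Theorem 3.** Now $P_n$ is the unit step. Remove the data for which the right side of Eq. (B1) vanishes for some $n$ and some binary word $s_0,\dots,s_{n-1}$. This is a countable union of hyperplanes. For the remaining data, $y_n\ne0$ and $s_n\in\{0,1\}$ at every step, so $D_n$ is an integer.

Suppose first that $g_j$ is nondecreasing. Summation by parts gives

$$y_n'-y_n=(n+1)h+g_1D_n+\sum_{j=1}^{n-1}(g_{j+1}-g_j)D_{n-j}.$$

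Assume $D_0,\dots,D_n\ge0$. If $D_n\ge1$, then $D_{n+1}\ge0$ because $s_n'-s_n\ge-1$. If $D_n=0$, the formula gives $y_n'>y_n$, so again $D_{n+1}\ge0$. This proves the second assertion.

For $N=1$, all $g_j=1$. For $N=2$ and $\lambda\ge0$, the sequence $1-\beta\lambda^{j-1}$ is nonnegative when $\beta\le0$ and nondecreasing when $\beta>0$. These cases are therefore covered.

It remains to treat $N=2$ with $-1<\lambda<0$. If $s_{n-1}=s_n$, then

$$r_{n+1}=(1+\lambda)r_n-\lambda r_{n-1},$$

which is a convex combination. If both symbols are $1$, then also $x_{n+1}\ge x_n\ge x_{n-1}$. Consequently

$$y_{n+1}\ge(1+\lambda)y_n-\lambda y_{n-1}>0 .$$

All later symbols are then $1$, and $x_n\to+\infty$ when $\rho<1$. Likewise, two consecutive zeros force $x_n\to-\infty$ when $\rho>0$. A bounded solution with $0<\rho<1$ must therefore alternate, which requires $\rho=1/2$. This is a null set of data. ∎

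## APPENDIX C: STABLE PERIODIC ORBITS

Suppose that Eq. (5), with periodically repeated profiles and $\rho=\rho_0$, has a periodic orbit whose multipliers lie inside the unit circle. Suppose also that the smoothness hypotheses of Lemma 1 hold along it. In a suitable norm, the return map is a contraction of a small closed ball into its interior. By Lemma 1, this remains true for the actual return map when $(\rho,\epsilon)$ is near $(\rho_0,0)$. We obtain both an asymptotically stable orbit and capture. It remains to construct such orbits.

**Proof of Theorem 1(b).** The idea of stabilizing by periodic gains comes from linear control [15]. Here the gains must be positive.

For $k>0$, put $h=1/k-\kappa>0$ and take the rectangular profile of height $1/h$ on $[-(1-\rho_0)h,\rho_0h]$. It satisfies $1+\kappa/h=1/(kh)>0$. At $y^*=-\kappa(1-\rho_0)$, the switching time is $\tau=0$, which lies inside the pulse, and

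$$P(y^*)=\rho_0,\qquad P'(y^*)=\frac1{h+\kappa}=k .$$

Thus all these profiles give the same fixed point of Eq. (5):

$$r=\rho_0(\mathrm{Id}-\Lambda)^{-1}b_\perp,\qquad x=y^*-\ell\cdot r .$$

In the variable $u$, its Jacobian is $A(k)=M+k\,b\otimes\ell$. Since

$$\det(\mathrm{Id}-A(k))=-k\det(\mathrm{Id}-\Lambda)<0,$$

every $A(k)$ with $k>0$ has a real eigenvalue greater than one.

Choose $j$ with $g_j<0$, and consider the product of $q$ factors

$$M^{q-j-1}A(k)M^{j-1}A(k).$$

As $q\to\infty$, we have $M^{q-j-1}\to F^-\otimes Z^-$. The product therefore tends to a matrix of rank at most one, with trace

$$Z^-\cdot A(k)M^{j-1}A(k)F^-=Z^-\cdot A(k)(F^-+kM^{j-1}b)=1+2k+g_jk^2 .$$

This polynomial has a positive root $k$, for which the limiting matrix is nilpotent. Hence the product has spectral radius less than one for some finite $q$.

The inequality persists when each factor $M=A(0)$ is replaced by $A(k')$ with a small $k'>0$. Repeating the corresponding $q$ pulses proves the assertion. ∎

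**Proof of Theorem 2.** We first choose an orbit and then interpolate a monotone function through it, as in the constructions of Ref. [16].

Condition (7) implies $\beta>1$. Write $r=vb_\perp$, so that

$$v_{n+1}=\lambda v_n+s_n,\qquad y_n=x_n-\beta v_n .$$

Any sequence $s_n$ of period three, with $\rho$ equal to its mean, determines a periodic $(x_n,v_n)$ up to a constant in $x$. For $(s_0,s_1,s_2)=(1,0,0)$,

$$y_0-y_2=\frac{\beta\lambda}{1+\lambda+\lambda^2}-\frac13>0,\qquad y_2-y_1=\frac{\beta}{1+\lambda+\lambda^2}-\frac13>0 .$$

Increase $s_2$ slightly. Then both $y_0>y_2>y_1$ and $s_0>s_2>s_1$ hold. Next replace $s_n$ by $\rho_0+\alpha(s_n-\bar s)$, where $\bar s$ is the mean and $\alpha>0$ is small. This multiplies the differences of the $y_n$ by $\alpha$. The new $s_n$ lie in $(0,1)$ and have mean $\rho_0$.

Because the two orders agree, there is a smooth nondecreasing $P$, equal to $0$ far to the left and $1$ far to the right, with $P(y_n)=s_n$. Its slopes at these three points can be any positive numbers.

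Every such $P$ comes from a pulse. Indeed,

$$\tau(y)=-y-\kappa(1-P(y))$$

has derivative $-1+\kappa P'\le-1$, so $W(\tau(y))=1-P(y)$ defines a smooth function $W$. Its derivative $f=P'/(1-\kappa P')$ is nonnegative, has compact support and integral one, and satisfies $1+\kappa f>0$.

In the variables $(x,v)$, the Jacobian at slope $k$ is

$$A(k)=\begin{pmatrix}1+k&-\beta k\\ k&\lambda-\beta k\end{pmatrix}.$$

For $k_0=\lambda/(\beta-\lambda)>0$, it equals $(\beta,\lambda)^\dagger(1,-\lambda)/(\beta-\lambda)$ and has rank one. The trace of $A(k)^2A(k_0)$ is quadratic in $k$. Its constant and leading coefficients are

$$\frac{\beta-\lambda^4}{\beta-\lambda}>0,\qquad \frac{\beta(1-\beta)(1-\lambda)^2}{\beta-\lambda}<0 .$$

It therefore vanishes at some $k_1>0$. With slopes $k_0,k_1,k_1$ at $y_0,y_1,y_2$, both multipliers of the orbit are zero. ∎

## APPENDIX D: CAPTURE BY A DAMPED MODE

### 1. The extension

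Put

$$\omega=e^{2\pi i/3},\qquad m=\frac{-15+8i}{17},\qquad \mu=\omega^{-1}e^{-(1+4i)\delta},$$

where $\delta>0$ will be fixed below. Between switches let $\dot z=\nu z$, with $me^{\nu T}=\mu$. Since $|m|=1$, we have $\operatorname{Re}\nu=-\delta/T<0$.

Replace the selected surface by $L(X)+\operatorname{Re}z=0$, and its transition by

$$(X,z)\mapsto\bigl(\Phi(X)+L(X)(F^+-D\Phi\,F^-),\ mz\bigr).$$

The other switches leave $z$ unchanged. The pulse direction is $(c,-17i)$.

The derivative of the new transition is $\operatorname{diag}(C,m)$. It maps $(F^-,0)$ to $(F^+,0)$, so it is also the new saltation matrix. The monodromy matrix is $\operatorname{diag}(M,\mu)$. The added component of the pulse is imaginary and does not change $\kappa$. This proves Theorem 4(a).

The $z$ component of $b$ is

$$\mu(m^{-1}-1)(-17i)=\mu a,\qquad a=-8(1-4i).$$

From now on, $z$ denotes the rescaled and centered added variable. The reduced map is

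$$\begin{gathered}x_{n+1}=x_n+s_n-\rho,\qquad r_{n+1}=\Lambda r_n+s_nb_\perp,\qquad z_{n+1}=\mu(z_n+as_n),\\ y_n=x_n+\ell\cdot r_n+\operatorname{Re}z_n .\end{gathered} \tag{D1}$$

Use a norm on $r$ for which $\|\Lambda\|<1$. A *pseudo-orbit* is a sequence that satisfies the three recursions with errors at most $\delta\le1$, with $s_n\in[0,1]$, and with

$$s_n=1\ \text{ if } y_n>w+1,\qquad s_n=0\ \text{ if } y_n<-w-1. \tag{D2}$$

Pseudo-orbits preserve the ball $\|r\|\le R_1:=(\|b_\perp\|+1)/(1-\|\Lambda\|)$.

### 2. The slow system

Set $\xi_n=\delta x_n$ and $\zeta_n=\delta\omega^nz_n$. Along a pseudo-orbit with $\|r_0\|\le R_1$,

$$\begin{aligned}\xi_{n+1}&=\xi_n+\delta(s_n-\rho)+O(\delta^2),\\ \zeta_{n+1}&=e^{-(1+4i)\delta}(\zeta_n+\delta a\omega^ns_n)+O(\delta^2),\\ \delta y_n&=\xi_n+\operatorname{Re}(\omega^{-n}\zeta_n)+O(\delta).\end{aligned} \tag{D3}$$

We will compare this with the differential inclusion

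$$\dot\xi=\frac13\sum_{j=0}^2S_j-\rho,\qquad \dot\zeta=-(1+4i)\zeta+\frac a3\sum_{j=0}^2\omega^jS_j . \tag{D4}$$

Here $S_j\in[0,1]$ equals $1$ when $Y_j>0$ and $0$ when $Y_j<0$, where $Y_j=\xi+\operatorname{Re}(\omega^{-j}\zeta)$.

For $\eta\le\rho\le1/2$, an equilibrium is

$$E_\rho=(\xi^*,\zeta^*)=-\frac{34\rho}{15}(1,2),\qquad S_0^*=0,\qquad S^*_{1,2}=\rho\left(\frac32\pm\frac4{5\sqrt3}\right).$$

To check this, note that

$$\sum_j S_j^*=3\rho,\qquad \sum_j\omega^jS_j^*=\frac{\rho(1+4i)^2}{10},$$

and that $Y_1=Y_2=0$ and $Y_0=-34\rho/5<0$ at $E_\rho$. Both $S_1^*$ and $S_2^*$ lie in $[\alpha,1-\alpha]$, where $\alpha=\min(\eta,1/100)$.

**Lemma 2.** *There are $d,t_1>0$ such that, for every $\rho\in[\eta,1/2]$, every solution of (D4) starting within distance $d$ of $E_\rho$ is within distance $d/2$ of it at time $t_1$.*

*Proof.* We use a Lyapunov function of the kind standard for sliding modes [6,18]. Write $\hat\xi=\xi-\xi^*$, $\hat\zeta=\zeta-\zeta^*$ and $\sigma_j=S_j-S_j^*$. Work in a ball about $E_\rho$, of radius independent of $\rho$, on which $Y_0<0$ and $|\hat\zeta|\le\alpha/18$. There $\sigma_0=0$. Define

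$$V=\sum_{j=1}^2\left[\max(Y_j,0)-S_j^*Y_j\right]\ \ge\ \alpha(|Y_1|+|Y_2|).$$

Almost everywhere on $\{Y_j=0\}$ we have $\dot Y_j=0$. Hence, almost everywhere,

$$\begin{aligned}\dot V=\sum_{j=1}^2\sigma_j\dot Y_j&\le\frac13\left[(\sigma_1+\sigma_2)^2-8\,|\sigma_1\omega+\sigma_2\omega^2|^2\right]+6|\hat\zeta||\sigma|\\&=-\frac13\left[7\sigma_1^2+7\sigma_2^2-10\sigma_1\sigma_2\right]+6|\hat\zeta||\sigma|\\&\le-\frac23|\sigma|^2+\frac\alpha3|\sigma| .\end{aligned}$$

If $V>0$, then at least one of $S_1,S_2$ equals $0$ or $1$, so $|\sigma|\ge\alpha$. Thus $\dot V\le-\alpha^2/3$ almost everywhere on $\{V>0\}$. While the solution stays in the ball, $V$ is nonincreasing and vanishes after the time $3V(0)/\alpha^2$.

For the remaining direction, put

$$Q=\hat\xi+2\operatorname{Re}(\hat\zeta/a)=\hat\xi-\frac1{68}\operatorname{Re}[(1+4i)\hat\zeta].$$

The terms in $\sigma$ cancel from its derivative, leaving

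$$\dot Q=\frac1{68}\operatorname{Re}[(-15+8i)\hat\zeta].$$

On the line $Y_1=Y_2=0$ we have $\hat\zeta=2\hat\xi$, so $Q=33\hat\xi/34$ and $\dot Q=-15\hat\xi/34$. Therefore $(Y_1,Y_2,Q)$ are linear coordinates centered at $E_\rho$, and

$$\dot Q=-\frac5{11}Q+O(|Y_1|+|Y_2|).$$

It follows that a solution starting within distance $d$ stays within distance $K_1d$, with $K_1$ independent of $d$ and $\rho$. For small $d$, it never leaves the ball, and $V=0$ for $t\ge1$. From then on its distance from $E_\rho$ is at most $K_1d\,e^{-5(t-1)/11}$. A large $t_1$ completes the proof. ∎

The inclusion (D4) is invariant under

$$(\xi,\zeta,S_j,\rho)\mapsto(-\xi,-\zeta,1-S_j,1-\rho).$$

Lemma 2 therefore also holds on $[1/2,1-\eta]$, with the reflected equilibria. We treat the two closed intervals separately, denoting the equilibrium on either by $E_\rho$.

### 3. A trapping set

Define

$$\mathcal B_\rho=\{(x,r,z):\ |(\delta x,\delta z)-E_\rho|\le d,\ \|r\|\le R_1\},\qquad n_1=3\left\lceil\frac{t_1}{3\delta}\right\rceil .$$

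We claim that, for all small $\delta$ and uniformly in $\rho$, every pseudo-orbit starting in $\mathcal B_\rho$ is again in $\mathcal B_\rho$ after $n_1$ steps. We use the usual compactness argument for discretized differential inclusions [6,17].

Suppose there are counterexamples with $\delta\to0$. Pass to a subsequence on which $\rho$ converges. Interpolate $(\xi_n,\zeta_n)$ linearly at the times $n\delta$. By Eq. (D3), these paths are uniformly bounded and uniformly Lipschitz. A further subsequence converges uniformly on $[0,t_1]$, and the three functions

$$t\mapsto s_{3\lfloor t/(3\delta)\rfloor+j},\qquad j=0,1,2,$$

converge weak-$*$ in $L^\infty$ to functions $S_j$ with values in $[0,1]$.

Summing Eq. (D3) shows that the limit satisfies the integral form of (D4). On any compact interval on which its $Y_j$ is positive, the corresponding $y_n$ tend uniformly to $+\infty$. By Eq. (D2), $S_j=1$ almost everywhere there. Likewise $S_j=0$ where $Y_j<0$.

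The limit thus solves the inclusion, and by Lemma 2 it is within $d/2$ of $E_\rho$ at time $t_1$. Since $n_1\delta\to t_1$ and $\omega^{n_1}=1$, this contradicts the choice of the counterexamples. The claim follows.

### 4. Return to the oscillator

Fix such a $\delta$. Since $s_n\in[0,1]$, the first $n_1$ steps of all pseudo-orbits starting in the sets $\mathcal B_\rho$ lie in a common ball $|u|\le R$. By the claim, so do all later steps.

Apply Lemma 1 with this $R$ and the given $w$. For small $\epsilon$, each actual step from this ball satisfies Eq. (D2) and has errors less than $\delta/2$. By induction, an actual orbit starting in $\mathcal B_\rho$ is a pseudo-orbit and never leaves the ball. The set

$$\{(u_0,\rho):\ u_0\in\mathcal B_\rho,\ \eta\le\rho\le1/2\}$$

has positive measure and does not depend on $\epsilon$. This proves (b).

For (c), the stable transversal cycle persists under a $C^1$-small perturbation, and $M$, $b$, $\ell$, $F^-$, $Z^\pm$ and $\kappa$ change little. The jump remains repelling for the same compact interval of $\Delta$.

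On $|u|\le R$, a sufficiently small change in the coefficients of Eq. (3) contributes errors below $\delta/2$ to Eq. (D1). Equation (D2) also persists. Indeed, $\ell\cdot u$ changes little, and for either sign of $\kappa$ we have $P_n(y)=1$ for $y>w$ and $P_n(y)=0$ for $y<-w-\max(\kappa,0)$. The perturbed orbits are thus pseudo-orbits of the same map, which proves (c).

For the last assertion, start with the integrate-and-fire oscillator of Sec. IV B, which has $\kappa<0$. Add any number of uncoupled decaying variables and apply (a)–(c). ∎

## APPENDIX E: MUTUAL SYNCHRONIZATION

Define coordinates $u_n^1,u_n^2$ for the two extended oscillators relative to common reference times

$$t_{n+1}=t_n+T+\epsilon\Delta_n .$$

While these coordinates are bounded, both switches occur within $O(\epsilon)$ of $t_n$. Each oscillator then receives one pulse supported in a bounded interval of $\tau$. Lemma 1 is uniform in the profile, so Eq. (3) applies to both, with fractions $s_n^1$ and $s_n^2$. For the second oscillator, rescaling time replaces $\Delta_n$ by $\Delta_n+\gamma+O(\epsilon)$.

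Put

$$\hat u=\frac{u^1-u^2}2,\qquad \bar u=\frac{u^1+u^2}2,\qquad s_n=\frac{1+s_n^1-s_n^2}2\in[0,1].$$

Then

$$\hat u_{n+1}=M\hat u_n+\left(s_n-\tfrac12\right)b-\tfrac\gamma2F^-+O(\epsilon).$$

After centering the amplitude as in Sec. III A, this is Eq. (D1) with errors $O(\epsilon)$, with $y_n=\ell\cdot\hat u_n$, and with

$$\rho=\frac{1+\gamma}2\in[\eta,1-\eta].$$

Suppose $y_n>w+1$. The first oscillator then switches before it receives a pulse, at $\tau=-\ell\cdot u_n^1+O(\epsilon)$. The pulse it sends ends within a further scaled time $w$. Since $\kappa\le0$, the second oscillator cannot switch before $-\ell\cdot u_n^2+O(\epsilon)$, which is later. Thus $s_n^1=1$ and $s_n^2=0$, so $s_n=1$. The case $y_n<-w-1$ is symmetric, and Eq. (D2) holds.

Finally, choose $\Delta_n=-Z^-\cdot\bar u_n$. Then $Z^-\cdot\bar u_{n+1}$ is bounded by a fixed constant plus $O(\epsilon)$. The component $\bar u_\perp$ obeys a stable linear recursion with bounded input.

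Take $\hat u_0$ in the interior of $\mathcal B_\rho$ and $|\bar u_0|<1$. As long as all errors are at most $\delta$, the preceding bounds and Appendix D bound $u_n^1$, $u_n^2$ and $\Delta_n$ independently of $n$ and $\epsilon$. Choose $\epsilon$ so small that Lemma 1 gives such errors on this bounded set. Induction then proves the corollary. ∎
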